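\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\fd}{\mathfrak d}
\newcommand{\hr}{\hat\rho}

\begin{document}
\begin{center}\bfseries
A Tracy--Widom law for explained variation in\\ non-negative matrix factorization under signal-dependent noise
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
The rank of a non-negative matrix factorization (NMF) is often chosen from the curve of explained variation, $R^2$. The behavior of this curve beyond the true rank is determined here for $p\times n$ matrices with variance $\phi\cdot\text{mean}^\alpha$, when $p$ and $n$ grow proportionally, the true factors are positive and $\phi$ tends to zero polynomially. Each superfluous component lowers the minimum scaled deviance by $(1+o(1))(\sqrt p+\sqrt n)^2$. For piecewise regular factors, the fluctuations follow the Tracy--Widom law. Neither limit depends on $\alpha$, the true rank or the true factors, although the fit has no spectral solution. The results cover $\beta$-divergence and its dual, and give a calibrated test of rank and the sharp threshold for AIC-type penalties. For dual divergence with $\alpha\ne0,2$, the range $\phi\le(p+n)^{-1-\epsilon}$ is shown to have the best possible exponent.

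\section{Dual divergence and explained variation}
For real $\alpha$ and $x,v>0$, let
\[
d_\alpha(x\|v)=\int_v^x\!\int_v^t u^{-\alpha}\,du\,dt .
\]
This is $\beta$-divergence with $\beta=2-\alpha$ (F\'evotte \& Idier, 2011). A reconstruction $X$ of a $p\times n$ matrix $V$ can be scored by
\[
D(X)=\sum_{ij}d_\alpha(V_{ij}\|X_{ij})\qquad\text{or}\qquad D(X)=\sum_{ij}d_\alpha(X_{ij}\|V_{ij}).
\]
We call the first choice the {\it likelihood fit}, since $2D$ is then the Tweedie deviance. The second, the {\it dual fit}, uses the generalized dual Kullback--Leibler divergence of Devarajan (2019). For either one, let $D_s$ be the infimum of $D(WH)$ over non-negative $W_{p\times s}$ and $H_{s\times n}$. With $\bar V$ the grand mean and $\phi$ the dispersion, put
\[
R_s^2=1-\frac{D_s}{D(\bar V)},\qquad \Lambda_s=\frac2\phi(D_{s-1}-D_s).
\]
For the likelihood fit, $\Lambda_s$ is the likelihood ratio statistic for the $s$th component.

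Let $N=p+n\to\infty$, with $\alpha$, the true rank $r\ge1$ and a constant $C_0$ fixed. We assume the following.
\begin{itemize}
\item[(M1)] $M=W_0H_0$, where $W_0$ is $p\times r$ with rows $w_i$ and $H_0$ is $r\times n$ with columns $h_j$. Their entries and $p/n$ lie in $[1/C_0,C_0]$, and the $r$th singular value of $M$ is at least $N/C_0$.
\item[(M2)] $V_{ij}=M_{ij}+\sqrt\phi\,M_{ij}^{\alpha/2}Z_{ij}$. The $Z_{ij}$ are independent, with mean $0$, variance $1$, $\E e^{|Z_{ij}|/C_0}\le C_0$ and $|\E Z_{ij}^3|\le C_0\sqrt\phi$.
\end{itemize}
For small $\phi$, (M2) holds for all Tweedie models, including the Gaussian, Poisson, gamma and inverse Gaussian ($\alpha=0,1,2,3$). In the Poisson case $V_{ij}/\phi$ is a count with mean of order $1/\phi$. The limit law also requires the following condition.
\begin{itemize}
\item[(M3)] After reordering, the row indices split into intervals of length at least $N/C_0$, on each of which $|w_i-w_{i'}|\le C_0(|i-i'|/N)^{1/2}$. The same holds for the $h_j$.
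\end{itemize}
Throughout, $\rho=\sqrt p+\sqrt n$ and $\varsigma=\rho\,(p^{-1/2}+n^{-1/2})^{1/3}$.

\section{Motivating a null distribution for $R^2$}
Devarajan (2019) gave multiplicative updates for the dual fit and proposed $R_s^2$ as its measure of goodness-of-fit. To use this measure one must know how much of its increase with $s$ is due to noise. In studies of muscle synergies, the rank is taken to be the point where the curve becomes straight (Cheung et al., 2005), or is chosen by AIC (Devarajan \& Cheung, 2014). Wilks' theorem justifies neither rule. The model is singular at an overstated rank (Hayashi et al., 2026), and the number of parameters grows with the data. Cai et al. (2023) calibrate $\Lambda_s$ by the bootstrap.

For matrices of fixed size, limit laws are available for testing independence against one interaction term (Haberman, 1981) and for testing a given rank against the saturated model (Shapiro et al., 2019). For large matrices with constant variance, least squares reduces to the singular value decomposition. The Tracy--Widom law (Johnstone, 2001) and the behavior of AIC (Nadler, 2010; Bai et al., 2018) are then known. For unequal variances, Landa et al. (2022) showed that a diagonal scaling restores the Marchenko--Pastur law, and Ding \& Yang (2022) proved the Tracy--Widom law for the largest singular values.

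These last two works are the closest to ours, and we use both. They concern singular values, however, and not the divergence that NMF minimizes. Even the quadratic approximation to that divergence is a weighted low-rank approximation problem, which is NP-hard in general (Gillis \& Glineur, 2011). A superfluous component can concentrate on rows and columns that suit the weights, and it can interact with the true components. Both effects could be as large as $\Lambda_{r+1}$ itself.

We show that neither effect survives at the global optimum. For example, for the dual fit,
\begin{equation}\label{eq:head}
\frac1\varsigma\left(pn\,\frac{R^2_{r+1}-R^2_r}{1-R^2_r}-\rho^2\right)\ \Longrightarrow\ \mathrm{TW}_1
\end{equation}
under the conditions of Theorem~\ref{t2}. The left side contains no unknown parameter. To our knowledge, even the first-order size of $\Lambda_{r+1}$ under signal-dependent noise was not known in high dimension. Section 3 finds it, using a nuclear norm inequality for strips of a matrix. Section 4 transfers the stability of that inequality to the Tracy--Widom scale.

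\section{The variation explained by a superfluous component}
\begin{theorem}\label{t1}
Assume (M1) and (M2), and fix $\epsilon>0$. Let $\phi\le N^{-\epsilon}$ for the likelihood fit, or $\phi\le N^{-1-\epsilon}$ for the dual fit. For each fixed $k\ge1$, in probability,
\[
\frac{\Lambda_{r+k}}{\rho^2}\to1,\qquad \frac{pn}{\rho^2}\cdot\frac{R^2_{r+k}-R^2_{r+k-1}}{1-R^2_r}\to1 .
\]
If $r\ge2$, then $\Lambda_r\ge N\log N$ with probability tending to one.
\end{theorem}

We may assume that $\epsilon<1/10$. The constants $c,C>0$ depend only on fixed parameters and may change from line to line. Estimates hold on events of probability tending to one, simultaneously for all matrices being optimized over. We write $x\prec y$, or $x=O_\prec(y)$, if $|x|\le N^{o(1)}y$ on such an event. {\it Overwhelming probability} means that the failure probability is smaller than every power of $1/N$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$; they are comparable on matrices of bounded rank.

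\subsection{Reduction to weighted least squares}
By Sinkhorn (1967), there are $\xi_i,\zeta_j>0$ such that $S_{ij}=\xi_i^2\zeta_j^2M_{ij}^{-\alpha}$ has row sums $n$ and column sums $p$. The equations $\xi_i^{-2}=n^{-1}\sum_j\zeta_j^2(w_i\cdot h_j)^{-\alpha}$ and their transposes show that $\xi_i,\zeta_j$ can be taken of order one. They also show that these are smooth functions of $w_i,h_j$, with derivatives bounded uniformly in $N$. A Fourier expansion therefore gives
\begin{equation}\label{eq:four}
S_{ij}=\sum_l\gamma_lf_l(i)g_l(j),\qquad\sum_l|\gamma_l|\le C,
\end{equation}
where $f_l$ and $g_l$ are $1$-Lipschitz functions of $w_i$ and $h_j$, bounded by $1$. We regard them as diagonal matrices. The matrix $(\xi_i\zeta_j/M_{ij})$ has a similar expansion.

Write $X_{ij}=M_{ij}+\sqrt\phi\,\xi_i\zeta_j\Delta_{ij}$. Let $F_1$ and $F_2$ have rows $w_i/(\xi_i\sqrt N)$ and $h_j/(\zeta_j\sqrt N)$; their singular values are of order one. Then $X$ is a diagonal rescaling of $\tilde X=NF_1F_2^\top+\sqrt\phi\Delta$. Define the gain
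\[
\Gamma(\Delta)=\frac2\phi\{D(M)-D(X)\}=\sum_{ij}\Gamma_{ij}(\Delta_{ij}),
\]
and let $\Gamma_k^*$ be its supremum over factorizations of rank $r+k$. Thus $\Lambda_{r+k}=\Gamma^*_k-\Gamma^*_{k-1}$.

We condition on $\max|Z_{ij}|\le\log^2N$. This event has overwhelming probability, preserves independence and makes $V$ positive. It changes moments by less than every power of $1/N$, and we omit these changes. Each $\Gamma_{ij}$ is unimodal with mode $O(\log^2N)$. For $\sqrt\phi|t|\le c$,
\begin{equation}\label{eq:taylor}
\Gamma_{ij}(t)=2(Y+\Theta+\Theta')_{ij}\,t-(S_{ij}+\sqrt\phi\,Y'_{ij})\,t^2+O(\sqrt\phi|t|^3).
\end{equation}
Each of $Y,Y'$ has independent centered entries bounded by $C(1+|Z_{ij}|)$, and $\E Y_{ij}^2=S_{ij}$. In particular $\|Y\|,\|Y'\|\prec\sqrt N$.

For the likelihood fit, $Y_{ij}=S_{ij}^{1/2}Z_{ij}$ and $\Theta=\Theta'=0$. For the dual fit, $Y'=0$ and the coefficient of $2t$ is $\xi_i\zeta_j\phi^{-1/2}\int_{M_{ij}}^{V_{ij}}u^{-\alpha}du$. By (M2), it has variance $S_{ij}+O(\phi)$ and mean $\Theta_{ij}+O(\phi^{3/2})$, where
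\[
\Theta_{ij}=-\tfrac\alpha2\sqrt\phi\,\xi_i\zeta_j/M_{ij}.
\]
We take $Y$ to be its centered and renormalized version. This leaves $\Theta'_{ij}\prec\phi$ and $\|\Theta'\|\prec\phi\sqrt N+\phi^{3/2}N$.

Put $\langle A,B\rangle_S=\sum S_{ij}A_{ij}B_{ij}$ and $\cG(\Delta)=2\langle Y,\Delta\rangle-\|\Delta\|_S^2$. For index sets $I,J$, let $\Delta^\circ$ be $\Delta$ with the block $I\times J$ set to zero. Let $F_1^\circ,F_2^\circ$ be $F_1,F_2$ with the rows in $I,J$ set to zero.

\begin{lemma}\label{l:clip}
Suppose that $X\ge0$ has rank at most $r+k$ and $\Gamma(\Delta)\ge-N\log N$. Let $I,J$ be the rows and columns containing an entry with $|\Delta_{ij}|>t_0=N^{\epsilon/4}$. Then
\[
|I|,|J|\le N^{1-c},\qquad\|\Delta^\circ\|_F\prec\sqrt N,\qquad\Gamma(\Delta)\le\cG(\Delta^\circ)+N^{1-c}.
\]
\end{lemma}
\begin{proof}
Let $\bar\Delta$ be $\Delta$ clipped to $[-t_0,t_0]$. Unimodality and (\ref{eq:taylor}) give
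\begin{equation}\label{eq:clip}
\Gamma(\Delta)\le2\langle Y+\Theta+\Theta',\bar\Delta\rangle-(1-N^{-c})\|\bar\Delta\|_S^2 ,
\end{equation}
and $\|\Theta+\Theta'\|_F\le N^{1/2-c}$. We now count sign patterns, as in Srebro et al. (2004). On a rectangle with $m$ rows and columns in total, the entries of $\Delta$ are quadratic polynomials in $(r+k)m$ variables. By Warren (1968), $\bar\Delta$ has at most $N^{Cm}$ roundings to the grid $N^{-2}\mathbb Z$ on that rectangle. There are at most $N^m$ such rectangles. Hoeffding's inequality therefore gives
\[
\langle Y,\bar\Delta1_{\mathcal R}\rangle\prec\sqrt m\,(1+\|\bar\Delta1_{\mathcal R}\|_F)
\]
for all rectangles $\mathcal R$ at once. The full rectangle gives $\|\bar\Delta\|_F^2\prec N$, so $|I|,|J|\prec N/t_0^2$. The rectangle $I\times J$ then contributes at most $N^{1-c}$ to (\ref{eq:clip}). Outside it, $\bar\Delta=\Delta$.
\end{proof}

Let $\cT=\{F_1B_2^\top+B_1F_2^\top\}$ be the tangent space at the true mean. Every $T\in\cT$ has a representation with $\|B_1\|_F+\|B_2\|_F\le C\|T\|_F$.

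\begin{lemma}\label{l:rank}
(a) Suppose that $\tilde X$ has rank at most $r+k$, $|I|,|J|=o(N)$ and $\sqrt\phi\|\Delta^\circ\|_F=o(N)$. Then $\Delta=T+K+E$, where $T\in\cT$, $\operatorname{rank}K\le k$, $F_1^{\circ\top}K=0$, $KF_2^\circ=0$, and
\[
\|T\|_F\le C\|\Delta^\circ\|_F,\qquad\|E\|_F\le C\sqrt\phi\,\|\Delta^\circ\|_F^2/N.
\]
(b) Let $T=F_1B_2^\top+B_1F_2^\top$ and $K=\sqrt NU_1U_2^\top$, where $U_1,U_2$ have $k$ columns. If the entries of $B_1,B_2,\sqrt NU_1,\sqrt NU_2$ are $O(N^{1/5})$, then $\Delta=T+K+\sqrt\phi B_1B_2^\top/N$ comes from a non-negative factorization of rank $r+k$.
\end{lemma}
\begin{proof}
(a) Let $\tilde X_r=\tilde XF_2^\circ(F_1^{\circ\top}\tilde XF_2^\circ)^{-1}F_1^{\circ\top}\tilde X$. The Schur complement $\sqrt\phi K=\tilde X-\tilde X_r$ has the stated rank and kernels. The matrix $\tilde X_r$ depends only on $\Delta^\circ$, and the pivot has singular values of order $N$. Expand it about $\Delta^\circ=0$. The linear term is $\sqrt\phi T$ and the remainder is $\sqrt\phi E$.

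(b) We have
\[
\tilde X=(\sqrt NF_1+\sqrt{\phi/N}B_1)(\sqrt NF_2+\sqrt{\phi/N}B_2)^\top+\sum_{l=1}^kx_ly_l^\top ,
\]
where $x_l,y_l$ have entries $o(1)$. Let $x_0y_0^\top$ be one of the $r$ positive components of the first term. Choose an orthogonal matrix $O$ of order $k+1$ whose column $0$ is constant and positive. Then $\sum_{l=0}^kx_ly_l^\top=\sum_m(\sum_lO_{ml}x_l)(\sum_lO_{ml}y_l)^\top$, and every factor on the right is positive.
\end{proof}

Let $\hat B_1$ have rows $(\sum_jS_{ij}F_2(j)F_2(j)^\top)^{-1}\sum_jY_{ij}F_2(j)$, where $F_2(j)$ is the $j$th row of $F_2$ written as a column. Define $\hat B_2$ symmetrically, and set $\hat T=F_1\hat B_2^\top+\hat B_1F_2^\top$. The rows of $\hat B_1$ are independent, centered and $O_\prec(1)$. Hence $\sum_iS_{ij}F_1(i)(\hat B_1(i)\cdot F_2(j))\prec N^{-1/2}$ for each $j$, and symmetrically for $\hat B_2$. The normal equations for these rows then give $\langle Y,T'\rangle-\langle\hat T,T'\rangle_S\prec\|T'\|_F$ for $T'\in\cT$. Also $\cG(\hat B_1F_2^\top)$ is a sum of $p$ independent terms of mean $r$. It follows that $\|\hat T\|_F\le C\sqrt N$, that $\cG(\hat T)=rN+O_\prec(\sqrt N)$, and that
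\begin{equation}\label{eq:tangent}
\cG(\hat T+T'+K)=\cG(\hat T)+\cG(K)-\|T'\|_S^2-2\langle\hat T+T',K\rangle_S+O_\prec(\|T'\|_F).
\end{equation}

\subsection{An inequality for strips}
Let
\[
\cY=\frac1{\sqrt N}\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix},\qquad
\ell=\sum_{ij}\sqrt{S_{ij}/N}\,(e_ie_{p+j}^\top+e_{p+j}e_i^\top)\otimes l_{ij},
\]
where the $l_{ij}$ are the creation operators on full Fock space. The free model of $\cY$ is $\cY_f=\ell+\ell^*$. For deterministic $\Sigma$ we have $\ell^*\Sigma\ell=\E[\cY\Sigma\cY]$. Expanding $(\Sigma^{-1/2}-\Sigma^{1/2}\ell)^*(\Sigma^{-1/2}-\Sigma^{1/2}\ell)\succeq0$ gives the bound of Lehner (1999),
\begin{equation}\label{eq:lehner}
\cY_f\preceq\Sigma^{-1}+\E[\cY\Sigma\cY]\qquad(\Sigma\text{ positive definite}).
\end{equation}
The same holds for $\cY\otimes I_m$. We use the following case of the sharp matrix concentration theorem of Brailovskaya \& van Handel (2024), which builds on Bandeira et al. (2023).
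\begin{itemize}
\item[(S)] Let $A_0,A_1$ be deterministic and symmetric, with $A_1$ of fixed size. With overwhelming probability, every eigenvalue of $A_0+\cY\otimes A_1$ is within $\|A_1\|N^{-1/7}$ of the spectrum of $A_0+\cY_f\otimes A_1$.
\end{itemize}

Group the rows into $O(\sqrt N)$ classes on which $w_i$ varies by $O(N^{-1/(2r)})$, and group the columns likewise. Let $\bar S$ be the average of $S$ over the resulting blocks. It has the same row and column sums as $S$, and $\bar S_{ij}=S_{ij}+O(N^{-c})$.

Fix $c_0\in(0,1/2]$. Given $I,J$ of size at most $N^{1-c_0}$, split off each of their elements as a class of its own. Denote the row and column classes by $a$ and $b$, and their sizes by $p_a$ and $n_b$. Let $\bar S_a$ and $\bar S_b$ be the diagonal matrices formed from a row in $a$ and a column in $b$ of $\bar S$. Let $P$ be the orthogonal projection, on either side, onto vectors constant on classes.

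\begin{lemma}\label{l:strip}
For fixed $m$, all such $I,J$, and all $\Delta$ of rank at most $m$,
\[
\langle Y,\Delta\rangle\le\sum_a\sqrt{p_a}\,\|(P^\perp\Delta)_{a\cdot}\bar S_a^{1/2}\|_*+\sum_b\sqrt{n_b}\,\|\bar S_b^{1/2}(\Delta P^\perp)_{\cdot b}\|_*+N^{1/2-c}\|\Delta\|_F .
\]
\end{lemma}
\begin{proof}
Let $\theta=N^{-c}$ with $c$ small. On each row class $a$, let $\Sigma$ act as $P^\perp\otimes\Sigma_a+N^{c_0/2}P\otimes I_m$, where $\theta\preceq\Sigma_a\preceq\theta^{-1}$. Define it similarly on the column classes. The matrix $\mathcal V=\E[(\cY\otimes I_m)\Sigma(\cY\otimes I_m)]$ is block diagonal. There are $O(N^{1-c_0})$ classes, so its block at column $j$ is at most $\sum_a(p_a/N)\bar S_{aj}\Sigma_a+N^{-c}$.

By (\ref{eq:lehner}) and (S), the largest eigenvalue of $\cY\otimes I_m-\Sigma^{-1}-\mathcal V$ has median at most $N^{-1/7}$. It is a convex, $O(N^{-1/2})$-Lipschitz function of the entries of $Y$. By Talagrand (1995), it exceeds its median by $N^{-c_0/3}$ with probability at most $4\exp(-N^{1-2c_0/3}/\log^5N)$. The sets $I,J$ and a polynomially fine net of the $\Sigma_a,\Sigma_b$ give $\exp(CN^{1-c_0}\log N)$ choices. The eigenvalue is therefore at most $N^{-c}$ for all choices at once.

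Write $\Delta=U_1U_2^\top$ with $\|U_1\|_F^2=\|U_2\|_F^2=\|\Delta\|_*$, and evaluate the quadratic form at $(U_1,U_2)$. Up to $N^{-c}\|\Delta\|_F$, this bounds $2\langle Y,\Delta\rangle/\sqrt N$ by
\[
\sum_a\{\tr(\Sigma_a^{-1}A_a)+\tr(\Sigma_aB_a)\},\qquad A_a=(P^\perp U_1)_a^\top(P^\perp U_1)_a,\quad B_a=\frac{p_a}NU_2^\top\bar S_aU_2,
\]
plus the corresponding column sum. The infimum of a summand over positive definite $\Sigma_a$ is $2\|A_a^{1/2}B_a^{1/2}\|_*$, which gives the required term. To keep $\Sigma_a$ in range, use the minimizer obtained after adding $4\theta^2\tr(A_a+B_a)$ to both matrices. This costs $C\theta\tr(A_a+B_a)$, and these costs sum to at most $C\theta\|\Delta\|_F$.
\end{proof}

\begin{lemma}\label{l:flat}
We have $\|Y\|\le\rho+N^{1/2-c}$. Suppose that unit vectors $u,v$ satisfy $u^\top Yv\ge(1-\vartheta)\rho$, with $\vartheta\ge0$, and put $\vartheta'=\vartheta+N^{-c}$. Then, for all $I,J$ as above,
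\[
\|Pu\|^2\le C\vartheta',\qquad\sum_a\bigl|\|u_a\|^2-p_a/p\bigr|\le C\sqrt{\vartheta'},
\]
and the same holds for $v$.
\end{lemma}
\begin{proof}
Put $\pi_a=\|(P^\perp u)_a\|^2$ and $\pi'_a=(p_a/p)v^\top\bar S_av$, so that $\sum\pi_a'=1$. For $\Delta=uv^\top$, the row sum in Lemma~\ref{l:strip} is
\[
\sqrt p\,\Bigl\{1-\tfrac12\|Pu\|^2-\tfrac12\sum_a(\sqrt{\pi_a}-\sqrt{\pi_a'})^2\Bigr\}.
\]
This and its column analogue give the first two claims. They also show that $(\|u_a\|^2)$ is within $C\sqrt{\vartheta'}$ in $\ell_1$ of the image of $(\|v_b\|^2)$ under the Markov kernel $(p_a/p)\bar S_{ab}$, and conversely. This kernel maps $(n_b/n)$ to $(p_a/p)$. It contracts $\ell_1$ distances by a fixed factor because $\bar S_{ab}\ge c$. The last claim follows.
\end{proof}

\begin{proposition}\label{p:macro}
Let $c_1,c_2>0$ be small. Let $T\in\cT$ and $\operatorname{rank}K\le k$, with $\|T\|_F,\|K^\circ\|_F\prec\sqrt N$. Put
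\[
\fd=rN+k\rho^2-\cG((T+K)^\circ)+\|F_1^{\circ\top}K\|_F^2+\|KF_2^\circ\|_F^2+N^{1-c_1}.
\]
(a) $\cG((T+K)^\circ)\le rN+k\rho^2+\frac12N^{1-c_1}$.\\
(b) If $\fd\le c_2N$, the $k$ leading singular values of $K$ are of order $\sqrt N$, and
\[
\|K-P^\perp KP^\perp\|_F^2+\bigl|\|K\|_S^2-\|K\|_F^2\bigr|\le C\fd .
\]
\end{proposition}
\begin{proof}
Replace $S$ by $\bar S$, and replace $F_1,F_2$ in $T$ by $\bar F_1=PF_1$, $\bar F_2=PF_2$. This costs $N^{1-c}$. Put $\Delta=(T+K)^\circ$. Write $\Delta_{11}=P^\perp\Delta P^\perp$, $\Delta_{10}=P^\perp\Delta P$, and so on. These four blocks are orthogonal for both the $\bar S$ and the Frobenius inner products. Since $P^\perp$ vanishes on $I$ and $J$, the operation $\circ$ affects only $\Delta_{00}$, and $\Delta_{11}=K_{11}$.

For each $a$, project the rows of $(P^\perp\Delta)_{a\cdot}$ onto the column span of $\bar F_2$, orthogonally for the weights $\bar S_a$. This gives
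\[
(P^\perp\Delta)_{a\cdot}=T_a+(K_{11})_{a\cdot}+\tilde K_a,
\]
where $T_a$ is the projection, of rank at most $r$, and $\tilde K_a$ is the residual of $(K_{10})_{a\cdot}$. The last two terms together form the residual of $(P^\perp K)_{a\cdot}$, so their sum has rank at most $k$. Let $\sigma_{al}$, $l\le k$, be the singular values of this sum multiplied by $\bar S_a^{1/2}$.

Put $\omega=\sqrt p/\rho$. Completing squares, twice the row sum in Lemma~\ref{l:strip}, minus $\|\Delta_{10}\|_{\bar S}^2+\omega\|K_{11}\|_{\bar S}^2$, is at most
\begin{equation}\label{eq:squares}
rp+k\rho\sqrt p-\omega\sum_{a,l}\bigl(\sigma_{al}-\rho\sqrt{p_a/p}\bigr)^2-(1-\omega)\sum_a\|\tilde K_a\bar S_a^{1/2}\|_F^2 .
\end{equation}
Adding the column version, with $1-\omega$ in place of $\omega$, proves (a).

For (b), both sums in (\ref{eq:squares}) are $O(\fd)$. By Mirsky's inequality, the first remains $O(\fd)$ when the $\sigma_{al}$ are replaced by the singular values of $(K_{11})_{a\cdot}\bar S_a^{1/2}$. Put $h=\sqrt{\fd/N}$, and write $K_{11}=\rho\,U_1U_2^\top$ with $U_2^\top U_2=I_k$. Define
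\begin{gather*}
A_a=\frac p{p_a}U_{1a}^\top U_{1a},\qquad A'_b=\frac n{n_b}U_{2b}^\top U_{2b},\\
Q_a=\sum_b\frac{n_b}n\bar S_{ab}A_b',\qquad Q_b'=\sum_a\frac{p_a}p\bar S_{ab}A_a .
\end{gather*}
The new squared singular values are the eigenvalues of $\rho^2(p_a/p)A_aQ_a$, and $c\preceq Q_a\preceq C$. By Cauchy--Schwarz, $\sum_a(p_a/p)\|A_a-Q_a^{-1}\|\le Ch$. Hence $c\preceq Q'_b\preceq C$, the column analogue holds, and
\[
Q_b'=\sum_a\frac{p_a}p\bar S_{ab}Q_a^{-1}+O(h),\qquad Q_a=\sum_b\frac{n_b}n\bar S_{ab}Q_b'^{-1}+O(h).
\]

Define the oscillation of a family $(Q_a)$ as the least $t$ such that $Q_a\preceq(1+t)Q_{a'}$ for all $a,a'$. Inversion preserves it. The averages above contract it by a fixed factor, as in Birkhoff's theorem. Indeed, each of them is $c\bar Q+(1-c)Q^{(a)}$, where $\bar Q$ is a common average and $Q^{(a)}$ is another convex combination. Moreover $Q^{(a)}\preceq(1+t)Q^{(a')}$, and each average is at most $C\bar Q$.

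Both oscillations are therefore $O(h)$. Since $\sum_a(p_a/p)Q_a=I_k$, all $Q_a,Q_b'$ equal $I_k+O(h)$. So $A_a-I_k$ and $A'_b-I_k$ have average norm $O(h)$. The singular values of $K_{11}$ are thus $\rho(1+O(h))$. As $\bar S-1$ has zero row and column sums,
\[
\|K_{11}\|_{\bar S}^2-\|K_{11}\|_F^2=\rho^2\sum_{ab}\frac{p_an_b}{pn}(\bar S_{ab}-1)\tr[(A_a-I_k)(A_b'-I_k)]=O(\fd).
\]

Finally, $(K_{10})_{a\cdot}=\tilde K_a+C_a\bar F_2^\top$ for some $C_a$. Multiply by $PF_2^\circ$. The matrix $\bar F_2^\top PF_2^\circ$ is well conditioned, and $K_{10}PF_2^\circ=P^\perp KF_2^\circ+O(N^{1/2-c})$. Hence $\|K_{10}\|_F^2\le C\fd$, and likewise for $K_{01}$. Since $K_{11}$ already has rank $k$, we have $K_{00}=K_{01}K_{11}^+K_{10}$, of norm $O(\fd/\sqrt N)$. Orthogonality of the four blocks proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Lemmas~\ref{l:clip} and \ref{l:rank}(a) and Proposition~\ref{p:macro}(a) give $\Gamma_k^*\le rN+k\rho^2+N^{1-c}$ for $k\ge0$.

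The row and column sums of $S$ imply the Marchenko--Pastur law for $Y$ (see Landa et al., 2022). Its $k$ largest singular values are therefore $\rho(1+o(1))$. Let $K=\sum_{l\le k}\sigma_lu_lv_l^\top$ be the truncated singular value decomposition of $Y$. Apply Lemma~\ref{l:flat} to unit combinations of these singular pairs, and polarize. This gives $\|K\|_S^2=\|K\|_F^2+o(N)$ and $\|K-P^\perp KP^\perp\|_F=o(\sqrt N)$. The latter implies $\langle\hat T,K\rangle_S=o(N)$.

Delete the coordinates at which some $u_l$ or $v_l$ exceeds $N^{-3/8}$ in modulus. There are $O(N^{3/4})$ of them. Lemma~\ref{l:flat}, with these as $I,J$, shows that $K$ changes by $o(\sqrt N)$. Now Lemma~\ref{l:rank}(b), (\ref{eq:taylor}) and (\ref{eq:tangent}) give $\Gamma_k^*\ge rN+k\rho^2-o(N)$. This proves the first limit.

A Taylor expansion and (M2) give $2D(M)/\phi=pn+O_\prec(N+\phi N^2)$. Hence
\begin{equation}\label{eq:disp}
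2D_r/(\phi\,pn)=1+O_\prec(N^{-1}+\phi),
\end{equation}
which proves the second limit. Lastly, if $\Gamma(\Delta)\ge-N\log N$ and $X$ has bounded rank, Lemma~\ref{l:clip} forces the block $I^c\times J^c$ of $X$ to have rank at least $r$. As $\Gamma_0^*\ge0$, the claim about $\Lambda_r$ follows.
\end{proof}

\section{The Tracy--Widom law}
\begin{theorem}\label{t2}
Assume (M1)--(M3). Let $\phi\le N^{-1/3-\epsilon}$ for the likelihood fit, or $\phi\le N^{-1-\epsilon}$ for the dual fit. For each fixed $k$, the vector
\[
\bigl((\Lambda_{r+j}-\rho^2)/\varsigma\bigr)_{1\le j\le k}
\]
converges in distribution to the $k$ largest points of the $\mathrm{Airy}_1$ process, the edge limit of the Gaussian orthogonal ensemble. In particular, the first coordinate converges to $\mathrm{TW}_1$. If also $\phi\le N^{-2/3-\epsilon}$, then $\phi$ may be replaced by $2D_r/(pn)$ in the definition of $\Lambda_s$, and (\ref{eq:head}) holds.
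\end{theorem}

Put $\hr=\rho/\sqrt N$. We use three results on random Gram matrices: see Alt (2017, Theorem 2.6 and Remark 2.7) and Ding \& Yang (2022, Corollary III.4 and Appendix A). Their regularity condition on the variances follows from (M3). Below, $\epsilon'>0$ is arbitrary.
\begin{itemize}
\item[(E1)] With overwhelming probability, $\|\cY\|\le\|\cY_f\|+N^{-2/3+\epsilon'}$. This holds for every variance profile of order one that is piecewise $\frac12$-H\"older in each index. For $S$ itself, $\|\cY_f\|=\hr$.
\item[(E2)] Let $N^{-2/3}\le\eta\le c$, $G=(\cY-\hr-\mathrm i\eta)^{-1}$ and $\Psi=N^{-1/2}\eta^{-1/4}$. There is a deterministic diagonal $\mathbf m$ with $|\mathbf m_i|\le C$ and $0<\im\mathbf m_i\le C\sqrt\eta$ such that, for deterministic unit $x,x'$, we have $|x^\top(G-\mathbf m)x'|\le N^{\epsilon'}\Psi$ with overwhelming probability.
\item[(E3)] If $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $Y$, then $((\sigma_j^2-\rho^2)/\varsigma)_{j\le k}$ has the limit stated in Theorem~\ref{t2}.
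\end{itemize}
The constants are those of white noise, because for $S$ the Dyson equation is the Marchenko--Pastur equation. We shall prove that $\Lambda_{r+j}=\sigma_j^2+O(N^{1/3-c})$.

\subsection{Overlaps at the spectral edge}
Let $\cL=(\hr-|\cY|)_++N^{-2/3}$. Let $\Pi_\eta$ and $\Pi_\eta^+$ be the spectral projections of $|\cY|$ and $\cY$ on $[\hr-\eta,\infty)$. Both $\cL$ and $\Pi_\eta$ are block diagonal. Call a diagonal matrix {\it regular} if its two blocks are bounded Lipschitz functions of $w_i$ and $h_j$, with constants $O(1)$.

Part (a) of the next lemma is a weak form of eigenstate thermalization; compare Cipolloni et al. (2021) for Wigner matrices. What matters is that the exponent exceeds $1/2$.

\begin{lemma}\label{l:edge}
For a small $c_3>0$, put $|x|_\cL=\|\cL^{1/2+c_3}x\|$. Each of the following holds for all $x,x'$, with a random $\Xi$ satisfying $\E\Xi^2\le N^{o(1)}$ uniformly in the deterministic data.\\
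(a) If $A$ is regular and has trace zero on both blocks, then
\[
|x^\top Ax'|\le\Xi\,(\|x\|\,|x'|_\cL+\|x'\|\,|x|_\cL).
\]
(b) Let $f$ be a deterministic unit vector, or let $f=D\cY e$, where $D$ is a bounded deterministic diagonal matrix and $e$ is deterministic with entries $O(N^{-1/2})$. Then $|f^\top x|\le\Xi\,|x|_\cL$.
\end{lemma}
\begin{proof}
Conjugation by $\operatorname{diag}(I_p,-I_n)$ changes the sign of $\cY$. By this symmetry and a dyadic decomposition of $\cL$, it suffices to bound the second moments of $\|\Pi^+_\eta A\Pi^+_\eta\|$ and $\|\Pi^+_\eta f\|$ by $N^{o(1)}\eta^{1+2c_3}$, for $N^{-2/3}\le\eta\le c$.

{\it (a), Step 1: perturbing the variances.} Let $z$ be the diagonal matrix equal to $\sqrt{N/p}$ on the first block and $\sqrt{N/n}$ on the second. Put $\cU=z\ell$. For diagonal $D$ we have $\cU^*D\,\cU=\mathcal SD$, where $\mathcal S$ averages over the opposite block with weights $S_{ij}/n$ or $S_{ij}/p$. Thus $\cU$ is an isometry, and
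\[
L_f:=\hr-\cY_f=(1-\cU)^*z^{-1}(1-\cU).
\]
The powers of $\mathcal S$ decay exponentially on diagonal matrices with trace zero on both blocks. So $A=D-\mathcal SD$ for a regular $D$ of that kind.

For small $|t|$, take $\Sigma=z+tz^2D$ in (\ref{eq:lehner}). This gives $\cY_f\preceq\mathcal D:=\hr-tA+t^2zD^2+C|t|^3$. The spectrum of $\mathcal D^{-1/2}\cY_f\mathcal D^{-1/2}$ is symmetric, so its norm is at most $1$. Apply (E1) to $\mathcal D^{-1/2}\cY\mathcal D^{-1/2}$. With $L=\hr-\cY$, we obtain
\begin{equation}\label{eq:tilt}
tA\preceq L+t^2zD^2+C|t|^3+N^{-2/3+\epsilon'}
\end{equation}
with overwhelming probability.

{\it Step 2: the quadratic term is attained.} For a large integer $m\le N^{1/100}$, we claim that with overwhelming probability
\begin{equation}\label{eq:attain}
\mathcal R(L):=A(L+m^{-3})^{-1}A+C_1m^3L+C_1/m-zD^2\succeq-1/m .
\end{equation}
We first show that $\mathcal R(L_f)\succeq0$ for a large constant $C_1$. Let $x$ be a unit vector and $\eta_x=\langle x,L_fx\rangle$, so that $\|x-\cU x\|\le C\sqrt{\eta_x}$. Put
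\[
w=zDx,\qquad y=\sum_{j=0}^{m-1}(1-j/m)\,\cU^jw,\qquad\bar w=\frac1m\sum_{j=1}^m\cU^jw .
\]
Then $(1-\cU)y=w-\bar w$. Also $\langle\cU^jw,w\rangle=\langle w,\mathcal S^j(zD)x\rangle+O(j\sqrt{\eta_x})$, so $\|\bar w\|^2\le C(1/m+m\sqrt{\eta_x})$. Since $Ax=(1-\cU)^*Dx+O(\sqrt{\eta_x})$,
\begin{align*}
\langle Ax,(L_f+m^{-3})^{-1}Ax\rangle&\ge2\operatorname{Re}\langle Ax,y\rangle-\langle y,(L_f+m^{-3})y\rangle\\
&\ge\langle x,zD^2x\rangle-C(1/m+m\sqrt{\eta_x}).
\end{align*}
The inequality $m\sqrt{\eta_x}\le1/m+m^3\eta_x$ now gives $\mathcal R(L_f)\succeq0$.

Next, $\lambda+\mathcal R(L)$ is the Schur complement of the linear pencil
\[
\begin{pmatrix}\lambda+C_1m^3L+C_1/m-zD^2&A\\A&-L-m^{-3}\end{pmatrix}.
\]
For $\lambda\ge1/m$, the free version of this pencil has an inverse of norm $O(m^7)$. Apply (S) on a grid of $\lambda$ with spacing $m^{-8}$. Since $m^3N^{-1/7}=o(m^{-7})$, the pencil is invertible for all $\lambda\in[1/m,C]$. By (E1), $L+m^{-3}\succeq m^{-3}/2$ and $\mathcal R(L)\succeq-C$. This proves (\ref{eq:attain}).

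{\it Step 3.} Let $\eta\ge N^{-2/3+\epsilon'}$ be small, $m=\lceil\eta^{-1/100}\rceil$ and $t=\pm\sqrt{m\eta}$. Take a unit vector $x$ in the range of $\Pi_\eta^+$, so that $\|Lx\|\le\eta$. Put $y=(L+m^{-3})^{-1}Ax$. Then $\|y\|\le Cm^3$ and $y^\top Ly\le y^\top Ax$. Test (\ref{eq:tilt}) on $x+ty$ and use (\ref{eq:attain}):
\[
t\,x^\top Ax\le t^2(x^\top zD^2x-y^\top Ax)+C(\eta+|t|^3m^6)\le C(\eta+t^2/m+t^2m^3\eta+|t|^3m^6)\le C\eta .
\]
Hence $\|\Pi_\eta^+A\Pi^+_\eta\|\le C\sqrt{\eta/m}$ with overwhelming probability. Smaller $\eta$ are covered by monotonicity, since $\epsilon'$ is arbitrary.

{\it (b).} By (E1), $\|\Pi_\eta^+f\|^2\le N^{o(1)}\eta\im f^\top Gf$ with overwhelming probability. For deterministic $f$, (E2) bounds this by $N^{o(1)}\eta^{3/2}$.

Now let $f=D\cY e$ and $s_{ij}=\E\cY_{ij}^2$. Let $g$ be either $f$ or a bounded deterministic complex vector. To each term of $f^\top Gg=\sum_{ij}D_{ii}e_j\cY_{ij}(Gg)_i$, apply the approximate integration by parts formula
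\[
\E[\cY_{ij}h]=s_{ij}\E\,\partial_{ij}h+O\bigl(\E|\cY_{ij}|^3\,\E\sup|\partial_{ij}^2h|\bigr),
\]
where the supremum is over the range of $\cY_{ij}$. Here
\[
\partial_{ij}(Gg)_i=-G_{ii}(Gg)_j-G_{ij}(Gg)_i+1_{g=f}(G_{ii}D_{ii}e_j+G_{ij}D_{jj}e_i).
\]
By (E2) and the resolvent identity, with overwhelming probability the second derivative is at most $N^{o(1)}(|(Gg)_i|+|(Gg)_j|+N^{-1/2})$ throughout that range. With $\tilde e_j=e_j\sum_is_{ij}D_{ii}\mathbf m_i$, we obtain
\[
\E f^\top Gg=-\E\tilde e^\top Gg+1_{g=f}\sum_{ij}s_{ij}D_{ii}^2e_j^2\mathbf m_i+O\bigl(N^{o(1)}\Psi(1+\E\|Gg\|)\bigr).
\]
Use this with $g=\tilde e$ and then with $g=f$. Note that $\|\im\tilde e\|\le C\sqrt\eta$ and $\|Gg\|^2=\eta^{-1}\im g^*Gg$. For $\chi=\E\im f^\top Gf$, the result is
\[
\chi\le N^{o(1)}\bigl(\eta^{1/4}+\Psi\sqrt{\chi/\eta}\,\bigr).
\]
Thus $\E\|\Pi_\eta^+f\|^2\le N^{o(1)}\eta^{5/4}$ for $\eta\ge N^{-4/7}$. By monotonicity, it is at most $N^{o(1)}\eta^{15/14}$ for all $\eta\ge N^{-2/3}$.
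\end{proof}

When Lemma~\ref{l:edge} is applied to the terms of a deterministic series such as (\ref{eq:four}), Markov's inequality gives $\sum_l|\gamma_l|(1+\Xi_l)^2\prec1$. We therefore absorb the factors $\Xi_l$ into $\prec$.

\subsection{The quadratic problem}
For $\operatorname{rank}K\le k$ and $T'\in\cT$, with $\|K\|_F,\|T'\|_F\prec\sqrt N$, define
\begin{align*}
\cQ&=k\rho^2-2\langle Y,K\rangle+\|K\|_F^2+\|T'\|_S^2,\\
\Phi&=\|K\|_F^2-\|K\|_S^2-2\langle\hat T+T',K\rangle_S-\|F_1^\top K\|_F^2-\|KF_2\|_F^2 .
\end{align*}
The minimum of $\cQ$ is $q=k\rho^2-\sum_{l\le k}\sigma_l^2$, and $q\prec N^{1/3}$ by (E3). Put $\delta=(\cQ-q)/N+N^{-2/3}$.

For any factorization $K=\sqrt NU_1U_2^\top$, with $U$ obtained by stacking $U_1$ on $U_2$,
\begin{equation}\label{eq:energy}
\cQ/N=\tr U^\top(\hr-\cY)U+\tr[(U_1^\top U_1-\hr)(U_2^\top U_2-\hr)]+\|T'\|_S^2/N .
\end{equation}
Take the factorization given by the singular value decomposition, with $U_1^\top U_1=U_2^\top U_2$. Write $\hat T+T'=\sqrt N(F_1B_2^\top+B_1F_2^\top)$, with $B_\nu=\hat B_\nu/\sqrt N+B_\nu'$ for $\nu=1,2$. Then (\ref{eq:energy}) and (E1) give
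\begin{equation}\label{eq:apriori}
\|\cL^{1/2}U\|_F^2+\|U_1^\top U_1-\hr\|_F^2+\|B_1'\|_F^2+\|B_2'\|_F^2\prec\delta .
\end{equation}
Let $\mathring f_l,\mathring g_l$ be $f_l,g_l$ with their means removed. Since $S-1$ has zero row and column sums, (\ref{eq:four}) gives, for any factorization,
\begin{align}
-\Phi/N={}&\sum_l\gamma_l\tr[(U_1^\top\mathring f_lU_1)(U_2^\top\mathring g_lU_2)]+\|F_1^\top U_1U_2^\top\|_F^2+\|F_2^\top U_2U_1^\top\|_F^2\nonumber\\
&+2\sum_l\gamma_l\bigl\{\tr[(F_1^\top f_lU_1)(U_2^\top g_lB_2)]+\tr[(F_2^\top g_lU_2)(U_1^\top f_lB_1)]\bigr\}.\label{eq:phi}
\end{align}
Call the factors in parentheses, together with $F_\nu^\top U_\nu$, {\it overlaps}. The columns of $f_l\hat B_1/\sqrt N$ and $g_l\hat B_2/\sqrt N$ are sums of $r$ vectors of the form $D\cY e$. By Lemma~\ref{l:edge} and (\ref{eq:apriori}), every overlap is therefore $O_\prec(\sqrt\delta)$. So $\Phi$ and $\cQ-q$ can be of the same order, and the task is to show that $\cQ-q$ dominates.

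\begin{proposition}\label{p:micro}
If $\cQ-\Phi\le N^{1-c}$, then for some $c'>0$ we have $\delta\le N^{-c'}$ and
\[
\cQ-\Phi\ge q+N^{-o(1)}(\cQ-q)-N^{1-c'}\delta .
\]
\end{proposition}
\begin{proof}
We first obtain a coarse bound. Apply Proposition~\ref{p:macro} with $I=J=\emptyset$, $T=\hat T+T'$ and $c_1\le c$. By (\ref{eq:tangent}), $\fd=\cQ-\Phi+N^{1-c_1}+O_\prec(\sqrt N)$. Suppose that $\fd\le c_2N$. The columns of $f_lF_1$ and $g_lF_2$ are within $N^{-c}$ of the range of $P$. Part (b) of that proposition therefore bounds $F_1^\top f_lU_1$ and $F_2^\top g_lU_2$ by $C\sqrt{\fd/N}$. Together with its bound on $\|K\|_S^2-\|K\|_F^2$, this gives $\Phi\prec\fd+\sqrt{\fd N\delta}$. Since $N\delta\le|\Phi|+C\fd$, we conclude that
\begin{equation}\label{eq:coarse}
N\delta\prec\cQ-\Phi+N^{1-c_1}\qquad\text{whenever }\cQ-\Phi\le c_2N/2 .
\end{equation}
In particular, $\delta\prec N^{-c_1}$ under our hypothesis.

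To remove the error $N^{1-c_1}$, we magnify the part of $K$ that lies away from the edge. Set $\tau=N^{-c_1/2}$, $\kappa=\tau^{1/4}$ and $\lambda_*=\sqrt{\tau/\delta}$. Split $U=U^0+U^1$ with $U^0=\Pi_\kappa U$. By (\ref{eq:apriori}), column by column,
\[
|U^0|_\cL\prec\kappa^{c_3}\sqrt\delta,\qquad|U^1|_\cL\prec\sqrt\delta,\qquad\|U^1\|^2\prec\delta/\kappa .
\]
For $0\le\lambda\le\lambda_*$, let $\cQ_\lambda,\Phi_\lambda$ be the values of $\cQ,\Phi$ at $U^0+\lambda U^1$ and $\lambda T'$.

Each overlap is a polynomial in $\lambda$ of degree at most two. By Lemma~\ref{l:edge}, its constant term is $O_\prec(\kappa^{c_3}\sqrt\delta)$ and its linear coefficient is $O_\prec(\sqrt\delta)$. Its quadratic term is $O_\prec(\lambda^2\delta/\kappa)$, hence $O_\prec(\lambda\sqrt\delta\,\tau^{1/4})$. Also $U_\nu^\top U_\nu=\hr+O_\prec(\tau^{1/4})$ along this path. Thus (\ref{eq:phi}) gives a number $\Phi''\prec N\delta$, independent of $\lambda$, such that
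\[
\Phi_\lambda=\lambda^2\Phi''+O(\lambda^2N^{1-c}\delta)\qquad(1\le\lambda\le\lambda_*).
\]
The projection $\Pi_\kappa$ is block diagonal and commutes with $\cY$. So (\ref{eq:energy}) gives, in the same range,
\[
\cQ_\lambda=\cQ_0+\lambda^2\cQ''+O(\lambda^2N^{1-c}\delta),\qquad\cQ''=N\tr U^{1\top}(\hr-\cY)U^1+\|T'\|_S^2 .
\]
Here $\cQ_0,\cQ''\prec N\delta$.

At $\lambda=\lambda_*$, both $\cQ_\lambda$ and $\Phi_\lambda$ are $O_\prec(N\tau)$, so (\ref{eq:coarse}) applies. Divide it by $\lambda_*^2\ge N^{c_1/3}$. For some $\omega=N^{-o(1)}\le1$, we get
\[
\cQ''-\Phi''\ge\omega\cQ''-N^{1-c}\delta .
\]
Now return to $\lambda=1$ and use $\cQ_0\ge q$:
\[
\cQ-\Phi-q\ge(\cQ_0-q)+\omega\cQ''-N^{1-c}\delta\ge\omega(\cQ-q)-N^{1-c'}\delta .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{t2}}
{\it The bias.} Define $T_\Theta\in\cT$ by requiring that $\Theta^\perp=\Theta-S\circ T_\Theta$ be orthogonal to $\cT$, where $\circ$ is the entrywise product. For the likelihood fit, both matrices vanish. For the dual fit, $\|T_\Theta\|_F\le C\sqrt\phi N$. The row and column normal equations then show that its coefficient matrices have entries $O(\sqrt{\phi N})$. By (\ref{eq:four}) and its analogue for $\Theta$, we have $\|\Theta^\perp\|_*\le C\sqrt\phi N$. Lemma~\ref{l:edge}(b), applied to the singular vectors of $\Theta^\perp$, gives $\langle\Theta^\perp,K\rangle\prec\sqrt{\phi N}\,N\delta\le N^{1-c}\delta$.

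Put $\Gamma^0=\cG(\hat T)+2\langle Y,T_\Theta\rangle+\|T_\Theta\|_S^2$, which does not depend on $k$. Let
\[
\operatorname{Rem}(\Delta)=\Gamma(\Delta)-2\langle Y+\Theta+\Theta',\Delta\rangle+\|\Delta\|_S^2 .
\]
Suppose that $\Delta=T_\Theta+\hat T+T'+K+E$, where $E$ has bounded rank and $\|E\|_F\prec\sqrt\phi$. The terms involving $E$ or $\Theta'$ are $O_\prec(\sqrt{\phi N}+1)$, which is $O(N^{1/3-c})$. By (\ref{eq:tangent}),
\begin{equation}\label{eq:master}
\Gamma(\Delta)=\Gamma^0+k\rho^2-\cQ+\Phi+\|F_1^\top K\|_F^2+\|KF_2\|_F^2+\operatorname{Rem}(\Delta)+O(N^{1-c}\delta).
\end{equation}

{\it Lower bound.} Take $T'=0$, and let $K$ be the rank-$k$ truncation of $Y$. Then $\cQ=q$ and $\delta=N^{-2/3}$. The columns of $U$ satisfy $|U|_\cL\prec N^{-1/3-2c_3/3}$, so $\Phi=O(N^{1/3-c})$. By (E2), the entries of $U$ are $O_\prec(N^{-1/2})$. Lemma~\ref{l:rank}(b) gives a feasible $\Delta$ with entries $O_\prec(N^{-1/2})$, and (\ref{eq:taylor}) gives $\operatorname{Rem}(\Delta)\prec\sqrt{\phi N}$. Hence
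\begin{equation}\label{eq:lower}
\Gamma_k^*\ge\Gamma^0+\sum_{l\le k}\sigma_l^2-N^{1/3-c}.
\end{equation}

{\it Locating the optimum.} Let $\Delta$ be feasible with $\Gamma(\Delta)\ge\Gamma_k^*-1$. By (\ref{eq:lower}), $\Gamma(\Delta)\ge rN+k\rho^2-N^{1-c}$. Take $I,J$ from Lemma~\ref{l:clip} and decompose $\Delta$ by Lemma~\ref{l:rank}(a). Then $\fd\le N^{1-c}$, so Proposition~\ref{p:macro}(b) bounds the block $I\times J$ of $K$ by $N^{1/2-c}$. The same block of $T$ obeys this bound because $F_1,F_2$ have entries $O(N^{-1/2})$. Thus $\|\Delta-\Delta^\circ\|_F\le N^{1/2-c}$. It follows that $\|\Delta\|_F\prec\sqrt N$ and $\cG(\Delta)\ge rN+k\rho^2-N^{1-c}$.

Apply Lemma~\ref{l:rank}(a) again, now with empty index sets. This gives $\Delta=T_\Theta+\hat T+T'+K+E$ with $F_1^\top K=0$, $KF_2=0$ and $\cQ-\Phi\le N^{1-c}$. So Proposition~\ref{p:micro} applies.

{\it The non-quadratic remainder.} We show that $\operatorname{Rem}(\Delta)\le N^{1-c}\delta$. The entrywise form of (E2), summed over dyadic $\eta\ge\delta$, gives for all vectors $g$
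\[
g^\top(\cL+\delta)^{-1}g\prec\|g\|^2+N^{-1/2}\delta^{-1/4}\|g\|_1^2 .
\]
Set $h^2=N^{\epsilon/8-1/2}\delta^{3/4}$. Let $x$ be a column of $U$, and let $g$ retain its coordinates of modulus above $h$. Then $g^\top x=\|g\|^2$ and $\|g\|_1\le\|g\|^2/h$. Cauchy--Schwarz and (\ref{eq:apriori}) give $\|g\|^4\prec\delta\|g\|^2+N^{-\epsilon/8}\|g\|^4$, so $\|g\|^2\prec\delta$. Moreover, by (\ref{eq:energy}) and Lemma~\ref{l:flat}, the squared mass of $x$ on $I$ and $J$ is at most $N^{-c}$.

Write $\Delta/\sqrt N$ as a bounded sum of outer products. Each factor is a column of $U_1$ or $U_2$, or has entries $O_\prec(N^{-1/2})$, or has squared norm $O_\prec(\delta)$. So every factor has squared mass $O_\prec(\delta)$ above level $h$, and at most $N^{-c}$ on $I$ or $J$. Let $\Omega$ be the rectangle of rows and columns on which no factor exceeds $h$ in modulus.

On $\Omega$ we have $|\Delta_{ij}|\le C\sqrt Nh^2$. The entrywise square of $\Delta1_\Omega$ has bounded rank, and $\|Y'\|\prec\sqrt N$. The $Y'$ term and the cubic term of (\ref{eq:taylor}) therefore contribute
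\[
O_\prec(\sqrt\phi\,N^{3/2}h^2)=O_\prec(N\delta\cdot\sqrt\phi\,N^{\epsilon/8}\delta^{-1/4})=O(N^{1-c}\delta).
\]
Off $\Omega$, the sum of the $\Delta_{ij}^2$ is $O_\prec(N\delta)$. Its part in $I\times J$ is at most $N^{1-c}\delta$. An entry with $|\Delta_{ij}|\le t_0$ contributes at most $N^{-c}\Delta_{ij}^2$ to the remainder. Any other entry lies in $I\times J$ and has $\Gamma_{ij}(\Delta_{ij})\le0$, so it contributes at most $C\Delta_{ij}^2$. This proves the claim.

{\it Conclusion.} By (\ref{eq:master}), Proposition~\ref{p:micro} and $N\delta=\cQ-q+N^{1/3}$,
\[
\Gamma(\Delta)\le\Gamma^0+\sum_{l\le k}\sigma_l^2-(N^{-o(1)}-N^{-c})(\cQ-q)+N^{1/3-c}.
\]
With (\ref{eq:lower}), this gives $\Gamma_k^*=\Gamma^0+\sum_{l\le k}\sigma_l^2+O(N^{1/3-c})$ for every fixed $k\ge0$. Take differences and apply (E3). The last assertion follows from (\ref{eq:disp}), because $\rho^2/\varsigma$ is of order $N^{2/3}$. \qed

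\subsection{Special cases of the dual fit}
For $\alpha=0$, the two fits coincide. For gamma noise ($\alpha=2$), put $M^*=(1-\phi)M$ and $\phi^*=\phi/(1-2\phi)$. Then $(1-M^*_{ij}/V_{ij})/\sqrt{\phi^*}$ has mean $0$ and variance $1$. Expanding about $M^*$ gives (\ref{eq:taylor}) with $\phi^*$ in place of $\phi$ and $\Theta=\Theta'=Y'=0$. So Theorems~\ref{t1} and \ref{t2} hold for the dual gamma fit in the wider ranges of the likelihood fit, with $\phi^*$ in the definition of $\Lambda_s$. For every other $\alpha$, the dual fit can find a component that is not present.

\begin{theorem}\label{t3}
Assume (M1), (M2), $\alpha\ne0$ and $N^{-1+\epsilon}\le\phi\le N^{-3/4}$. Suppose that the matrix $(M_{ij}^{\alpha-1})$ has Frobenius distance at least $N/C_0$ from the space $\{W_0A+A'H_0\}$. Then the dual fit satisfies $\Lambda_{r+1}\ge c\,\phi N^2\ge cN^{1+\epsilon}$ with probability tending to one.
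\end{theorem}
For each $\alpha\ne2$, the distance condition holds, for example, when $r=1$ and each factor takes two fixed values on fixed positive fractions of its indices.

\begin{proof}
Put $\mu=\sqrt\phi N$. The hypothesis gives $\|\Theta^\perp\|_F\ge c\mu$.

Let $\Delta$ come from a factorization of rank $r$, with $\Gamma(\Delta)\ge0$. Repeat the proof of Lemma~\ref{l:clip} with $t_0=N^{1/4}$. By (\ref{eq:clip}), $\|\bar\Delta\|_F\le C\mu$, so $|I|,|J|\le CN^{3/4}$. The terms in $Y$ and $\Theta'$ are $o(\mu^2)$. Lemma~\ref{l:rank}(a) gives $\Delta=T+E$ with $\|E\|_F=o(\mu)$. The blocks $I\times J$ of $T$ and $\Theta$ also have norm $o(\mu)$. Hence
\[
\Gamma_0^*\le\max_{T\in\cT}\{2\langle\Theta,T\rangle-\|T\|_S^2\}+o(\mu^2)=\|T_\Theta\|_S^2+o(\mu^2).
\]
Since $\|\Theta^\perp\|_*\le C\mu$, we have $\|\Theta^\perp\|\ge c\mu$. The entries of $\Theta^\perp$ are $O(\sqrt\phi)$, so its leading singular vectors $u,v$ have entries $O(N^{-1/2})$. Apply Lemma~\ref{l:rank}(b) to $T_\Theta$ and $K=t\mu\,uv^\top$, with $t>0$ a small constant. By (\ref{eq:taylor}),
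\[
\Gamma_1^*\ge\|T_\Theta\|_S^2+(ct-Ct^2-o(1))\mu^2 .
\]
Subtracting the two bounds proves the theorem.
\end{proof}

\section{Applications}
Fix a maximal rank $\bar s>r$. By Theorem~\ref{t1}, each component beyond $r$ explains asymptotically the same fraction $(p^{-1/2}+n^{-1/2})^2$ of the residual variation. This justifies the straight-line rule used for muscle synergies and gives the slope of the line.

Next, choose $s\le\bar s$ to minimize $2D_s/\phi+\lambda s(p+n)$, with $\lambda$ fixed and $p/n\to\gamma$. Under the conditions of Theorem~\ref{t1}, the choice converges in probability to $r$ if
\[
\lambda>1+\frac{2\sqrt\gamma}{1+\gamma},
\]
and to $\bar s$ if the inequality is strictly reversed. AIC, which has $\lambda=2$, is therefore consistent whenever $\gamma\ne1$. When $p=n$, Theorem~\ref{t2} shows that it selects $r$ with limiting probability $\mathbb P(\mathrm{TW}_1<0)\approx0.83$.

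Finally, let $t_a$ be the upper $a$-quantile of $\mathrm{TW}_1$. Select the largest $s\in\{2,\dots,\bar s\}$ with $\Lambda_s>\rho^2+\varsigma t_a$, or $s=1$ if there is none. Under the conditions of Theorem~\ref{t2}, this returns $r$ with probability tending to $1-a$, without resampling. Under those of Theorem~\ref{t3}, the same rule applied to the dual fit overstates the rank with probability tending to one. A larger gain in $R^2$ from the dual fit is thus not in itself evidence of further structure.

\section{Conclusions}
A Wilks phenomenon holds for the rank of NMF under signal-dependent noise: the limiting deviance is free of the factors and of the variance function, and it follows the Tracy--Widom law. The results concern global minima, strictly positive true factors and polynomially small dispersion. Zeros in the true factors and fixed $\phi$ are not treated. The exponent $1$ for the dual fit is sharp when $\alpha\ne0,2$, but we do not know whether the exponent $1/3$ in Theorem~\ref{t2} is.

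\section*{References}
\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Alt, J. (2017). Singularities of the density of states of random Gram matrices. {\it Electron. Commun. Probab.} 22. arXiv:1708.08442.

Bai, Z., Choi, K.P. \& Fujikoshi, Y. (2018). Consistency of AIC and BIC in estimating the number of significant components in high-dimensional principal component analysis. {\it Ann. Statist.} 46.

Bandeira, A., Boedihardjo, M. \& van Handel, R. (2023). Matrix concentration inequalities and free probability. {\it Invent. Math.} 234.

Brailovskaya, T. \& van Handel, R. (2024). Universality and sharp matrix concentration inequalities. {\it Geom. Funct. Anal.} 34. arXiv:2201.05142.

Cai, Y., Gu, H. \& Kenney, T. (2023). Rank selection for non-negative matrix factorization. {\it Stat. Med.} 42. arXiv:2211.00857.

Cheung, V.C.K., d'Avella, A., Tresch, M.C. \& Bizzi, E. (2005). Central and sensory contributions to the activation and organization of muscle synergies during natural motor behaviors. {\it J. Neurosci.} 25.

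Cipolloni, G., Erd\H os, L. \& Schr\"oder, D. (2021). Eigenstate thermalization hypothesis for Wigner matrices. {\it Comm. Math. Phys.} 388.

Devarajan, K. (2019). Non-negative matrix factorization based on generalized dual divergence. arXiv:1905.07034.

Devarajan, K. \& Cheung, V.C.K. (2014). On nonnegative matrix factorization algorithms for signal-dependent noise with application to electromyography data. {\it Neural Comput.} 26.

Ding, X. \& Yang, F. (2022). Tracy--Widom distribution for heterogeneous Gram matrices with applications in signal detection. {\it IEEE Trans. Inform. Theory} 68. arXiv:2008.04166.

F\'evotte, C. \& Idier, J. (2011). Algorithms for nonnegative matrix factorization with the $\beta$-divergence. {\it Neural Comput.} 23.

Gillis, N. \& Glineur, F. (2011). Low-rank matrix approximation with weights or missing data is NP-hard. {\it SIAM J. Matrix Anal. Appl.} 32.

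Haberman, S.J. (1981). Tests for independence in two-way contingency tables based on canonical correlation and on linear-by-linear interaction. {\it Ann. Statist.} 9.

Hayashi, N., Maeda, Y. \& Esaki, Y. (2026). Singularities of non-negative matrix factorization and their application to Bayesian inference. arXiv:2609.34043.

Johnstone, I.M. (2001). On the distribution of the largest eigenvalue in principal components analysis. {\it Ann. Statist.} 29.

Landa, B., Zhang, T.T.C.K. \& Kluger, Y. (2022). Biwhitening reveals the rank of a count matrix. {\it SIAM J. Math. Data Sci.} 4.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. {\it Amer. J. Math.} 121.

Nadler, B. (2010). Nonparametric detection of signals by information theoretic criteria: performance analysis and an improved estimator. {\it IEEE Trans. Signal Process.} 58.

Shapiro, A., Xie, Y. \& Zhang, R. (2019). Matrix completion with deterministic pattern: a geometric perspective. {\it IEEE Trans. Signal Process.} 67.

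Sinkhorn, R. (1967). Diagonal equivalence to matrices with prescribed row and column sums. {\it Amer. Math. Monthly} 74.

Srebro, N., Alon, N. \& Jaakkola, T. (2004). Generalization error bounds for collaborative prediction with low-rank matrices. {\it Adv. Neural Inf. Process. Syst.} 17.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. {\it Publ. Math. IH\'ES} 81.

Warren, H.E. (1968). Lower bounds for approximation by nonlinear manifolds. {\it Trans. Amer. Math. Soc.} 133.

\end{document}
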